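# Three-Term Conjugate Gradient Projection Methods Can Need Order $\varepsilon^{-4}$ Function Evaluations Under the Minty Condition

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Ibrahim, Kumam and Kumam [IEEE Access 8 (2020)] proved the global convergence of a family of derivative-free projection methods for Lipschitz equations that satisfy the Minty condition in place of monotonicity. The family joins the three-term Polak–Ribière–Polyak direction ($\lambda=0$) to a safeguarded three-term Hestenes–Stiefel direction ($\lambda=1$). We show that, under their assumptions, a residual of size $\varepsilon$ is reached in $O(\varepsilon^{-2})$ iterations and $O(\varepsilon^{-4})$ function evaluations. If $\lambda$ stays away from 1 and the Lipschitz constant $L$ exceeds a threshold determined by the parameters, both orders are attained by unconstrained problems in $\mathbb R^4$. For such $L$ and constant $\lambda$ with $0<|1-\lambda|\le1$, the worst-case evaluation count as $\varepsilon\to0$ has exact order $|1-\lambda|^8(LD/\varepsilon)^4$, where $D$ bounds the initial distance to a solution. For pseudomonotone maps, in contrast, $O(\varepsilon^{-2})$ evaluations suffice. Rescaling the first trial step restores this bound under the Minty condition.

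**INDEX TERMS** Nonlinear equations, conjugate gradient method, projection method, Minty condition, evaluation complexity, lower bound.

## I. INTRODUCTION

Let $\Omega\subseteq\mathbb R^n$ be nonempty, closed and convex. This paper concerns the number of evaluations of a Lipschitz map $\varphi:\mathbb R^n\to\mathbb R^n$ that a projection method spends on the problem

$$\varphi(v)=0,\qquad v\in\Omega. \tag{1}$$

Solodov and Svaiter [2] solved monotone equations by searching along a direction for a hyperplane that separates the iterate from the solutions. Zhang, Zhou and Li [3], [4] introduced the three-term Polak–Ribière–Polyak (TTPRP) and Hestenes–Stiefel (TTHS) directions for minimization. Li and Li [5] brought the TTPRP direction and the two-term direction of Cheng [6] into the projection scheme. Ibrahim, Kumam and Kumam [1] then combined TTPRP and TTHS with weights $1-\lambda_t$ and $\lambda_t$, using the adaptive line search of Ou and Li [7] to lower the cost of backtracking. They proved convergence with monotonicity replaced by the *Minty condition*

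$$\varphi(w)^T(w-v^*)\ge0\quad\text{for all }w\in\mathbb R^n\text{ and all solutions }v^*\text{ of (1)}. \tag{2}$$

No rate is given in [1]. Under conditions of type (2), extragradient methods have complexity $O(\varepsilon^{-2})$; see Dang and Lan [8]. General frameworks for derivative-free projection methods [9], [10] work with sufficient descent directions $d_t$ whose length is controlled, typically by

$$\|d_t\|\le C\|\varphi(v_t)\|. \tag{3}$$

The recent methods of Kimiaei, Shabani and Breuß [11] control their directions by scaling and an angle safeguard. Under (3) each line search has bounded cost, so iterations and evaluations have the same order. We know of no upper or lower evaluation bound for the family of [1], in which (3) is not enforced.

We show that (3) can fail for this family by an exponential factor, and that the failure squares the worst-case cost. With the parameters allowed in [1], we prove the following upper bounds.

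| Class of Lipschitz maps | Iterations | Evaluations |
|---|---|---|
| Pseudomonotone | $O(\varepsilon^{-2})$ | $O(\varepsilon^{-2})$ |
| Minty | $O(\varepsilon^{-2})$ | $O(\varepsilon^{-4})$ |
| Minty with a global error bound | $O(\log\frac1\varepsilon)$ | $O(\log^2\frac1\varepsilon)$ |

Our main result is that all entries in the last two rows are attained in $\mathbb R^4$ when $\lambda_t$ stays away from 1 and the Lipschitz constant is above an explicit threshold. This covers the parameters used in the experiments of [1], and no choice of the Ou–Li weights avoids it. Thus the passage from pseudomonotonicity to (2), which leaves convergence intact, changes the complexity exponent. All statements concern exact arithmetic.

Two classical ideas enter the proofs. The upper bound uses the fact that a short step nearly restarts a PRP method, as in Gilbert and Nocedal [12]. The lower bound prescribes the iterates first and interpolates a map afterwards, as in Powell [13] and Cartis, Gould and Toint [14].

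Section II recalls the algorithm, and Section III proves the upper bounds. Section IV contains the main construction. Section V shows that, with a constraint and with $\lambda_t$ staying below 1, two variables are enough.

## II. ALGORITHM

Write $\varphi_t=\varphi(v_t)$ and $y_t=\varphi_{t+1}-\varphi_t$. After collecting terms, the direction of [1, Eq. (15)] is $d_0=-\varphi_0$ and

$$d_{t+1}=-\varphi_{t+1}+\eta_t\big[(\varphi_{t+1}^Ty_t)d_t-(\varphi_{t+1}^Td_t)y_t\big],\qquad
\eta_t=\frac{1-\lambda_{t+1}}{\|\varphi_t\|^2}+\frac{\lambda_{t+1}}{\|d_t\|^2+\max\{0,d_t^Ty_t\}}. \tag{4}$$

**Algorithm 1** ([1]).

**Input.** A point $v_0\in\Omega$, constants $\zeta,\varsigma>0$, $\varrho\in(0,1)$, $\tau\in(0,2)$, and sequences $\lambda_t\in\mathbb R$, $\mu_t\in[0,1]$. Start with $t=0$.

**Step 1.** Evaluate $\varphi_t$, and stop if it vanishes.

**Step 2.** Form $d_t$ by (4).

**Step 3.** Let $\alpha_t=\zeta\varrho^{m_t}$ be the first of the trial steps $\alpha=\zeta,\zeta\varrho,\zeta\varrho^2,\dots$ for which

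$$-\varphi(v_t+\alpha d_t)^Td_t\ \ge\ \varsigma\alpha\big(\mu_t+(1-\mu_t)\|\varphi(v_t+\alpha d_t)\|\big)\|d_t\|^2. \tag{5}$$

**Step 4.** With $x_t=v_t+\alpha_td_t$ and $P_\Omega$ the Euclidean projection, set

$$s_t=\frac{\varphi(x_t)^T(v_t-x_t)}{\|\varphi(x_t)\|},\qquad v_{t+1}=P_\Omega\Big[v_t-\tau s_t\frac{\varphi(x_t)}{\|\varphi(x_t)\|}\Big]. \tag{6}$$

Increase $t$ by one and go to Step 1.

The algorithm in [1] also stops when $x_t$ solves (1). This cannot happen if $\mu_t>0$, since (5) then forces $\varphi(x_t)\neq0$. We allow $\mu_t=0$ only in Section IV, where $\varphi$ vanishes at no trial point.

The numbers of iterations and evaluations needed for accuracy $\varepsilon$ are

$$T_\varepsilon=\min\{t:\|\varphi_t\|\le\varepsilon\},\qquad N_\varepsilon=1+\sum_{t<T_\varepsilon}(m_t+2). \tag{7}$$

Throughout, $r_t=\|d_t\|/\|\varphi_t\|$.

**Lemma 2.1:** For every $t$,

$$\varphi_t^Td_t=-\|\varphi_t\|^2,\qquad 1\le r_{t+1}\le1+|\eta_t|\,\|d_t\|\,\|y_t\|. \tag{8}$$

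*Proof:* The bracket in (4) is orthogonal to $\varphi_{t+1}$. It is unchanged when $y_t$ is replaced by its component orthogonal to $d_t$. By Bessel's inequality its norm is therefore at most $\|\varphi_{t+1}\|\|d_t\|\|y_t\|$. ∎

If all the residuals $\varphi_t$ lie in one plane, so do the directions. We then identify the plane with $\mathbb C$ and write $\langle\cdot,\cdot\rangle$ for its real inner product. By (8), $d_t=-\varphi_t(1+ik_t)$ with $k_t$ real, $k_0=0$ and $r_t^2=1+k_t^2$.

**Lemma 2.2:** In this planar situation, let $\omega_t=\varphi_{t+1}/\varphi_t$. Then

$$k_{t+1}=\eta_t|\varphi_t|^2\,\big[k_t(\operatorname{Re}\omega_t-1)-\operatorname{Im}\omega_t\big]. \tag{9}$$

If $\operatorname{Re}\omega_0\ge1$, then $\eta_0|\varphi_0|^2=1$. If $0<\theta\le1$, $|1-\lambda_{t+1}|\ge\theta$ and $|k_t|\ge8/\theta$, then $\eta_t|\varphi_t|^2$ has the sign of $1-\lambda_{t+1}$ and modulus at least $\theta/2$.

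*Proof:* For complex $a,d,y$ we have $\langle a,y\rangle d-\langle a,d\rangle y=-i\operatorname{Im}(\bar dy)\,a$. Since $\bar d_ty_t=-|\varphi_t|^2(1-ik_t)(\omega_t-1)$, formula (9) follows from (4).

If $\operatorname{Re}\omega_0\ge1$, then $\langle d_0,y_0\rangle\le0$, so both denominators in $\eta_0$ equal $|\varphi_0|^2$.

For the last claim, put $\lambda=\lambda_{t+1}$ and note that $|\lambda|\le1+|1-\lambda|\le2|1-\lambda|/\theta$. Hence

$$\big|\eta_t|\varphi_t|^2-(1-\lambda)\big|\le\frac{|\lambda|}{1+k_t^2}\le\frac{|1-\lambda|}2.\qquad∎$$

## III. COMPLEXITY ANALYSIS

This section uses the hypotheses of [1], with their constants named.

**Assumption 1:**

A1. The solution set $Sol$ of (1) is nonempty, and $\operatorname{dist}(v_0,Sol)\le D$.

A2. The map $\varphi$ is $L$-Lipschitz on $\mathbb R^n$.

A3. Condition (2) holds.

**Assumption 2:** For all $t$, $|1-\lambda_t|\le\bar\theta$ and $\mu_t\ge\mu_{\min}>0$.

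The letter $C$ denotes constants that depend only on $L,D,\bar\theta,\mu_{\min},\zeta,\varrho,\varsigma,\tau$. Put $D_t=\operatorname{dist}(v_t,Sol)$ and $\nu_t=s_t/\|\varphi_t\|$. The first two lemmas are versions of standard estimates [1], [2]. Together they show, by induction, that the algorithm is well defined.

**Lemma 3.1:** We have $0<s_t\le\alpha_t\|d_t\|$, $\|y_t\|\le L\tau s_t$, and

$$D_{t+1}^2\le D_t^2-\tau(2-\tau)s_t^2. \tag{10}$$

In particular, $\|\varphi_t\|\le LD$ and $\sum_ts_t^2\le D^2/(\tau(2-\tau))$.

*Proof:* The bounds on $s_t$ follow from (5) and the Cauchy–Schwarz inequality. Since $v_t\in\Omega$ and $P_\Omega$ is nonexpansive, $\|v_{t+1}-v_t\|\le\tau s_t$, which bounds $y_t$.

Let $v^*$ be a solution nearest to $v_t$. By A3, $\varphi(x_t)^T(v_t-v^*)\ge s_t\|\varphi(x_t)\|$. Hence $\|v_{t+1}-v^*\|^2\le D_t^2-2\tau s_t^2+\tau^2s_t^2$. ∎

**Lemma 3.2:** Let $\bar\xi=\max\{1,2LD\}$ and $\alpha_*=\min\{\zeta,\varrho/(L+\varsigma\bar\xi)\}$. Then

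$$\alpha_tr_t^2\ge\alpha_*,\qquad m_t\le\frac{\log(\zeta/\alpha_*)+2\log r_t}{\log(1/\varrho)},\qquad \nu_t\ge\frac{\varsigma\mu_{\min}(\alpha_tr_t)^2}{1+L\alpha_tr_t}. \tag{11}$$

*Proof:* Suppose $\alpha r_t^2(L+\varsigma\bar\xi)\le1$. Then $\|\varphi(v_t+\alpha d_t)\|\le2\|\varphi_t\|\le\bar\xi$, and

$$-\varphi(v_t+\alpha d_t)^Td_t\ge\|\varphi_t\|^2-L\alpha\|d_t\|^2\ge\varsigma\alpha\bar\xi\|d_t\|^2.$$

So $\alpha$ satisfies (5). Either $\alpha_t$ is the first trial step or $\alpha_t/\varrho$ was rejected, which gives the first two bounds. The third follows from (5) and $\|\varphi(x_t)\|\le(1+L\alpha_tr_t)\|\varphi_t\|$. ∎

**Lemma 3.3:** Let $K=1+(1+\bar\theta)L\tau\zeta$ and $a_t=\bar\theta\|y_t\|/\|\varphi_t\|$. Then

$$r_{t+1}\le K+a_tr_t,\qquad a_t\le\bar\theta L\tau\nu_t\le\bar\theta L\tau\alpha_tr_t. \tag{12}$$

*Proof:* By (4) and (8), $r_{t+1}\le1+a_tr_t+(1+\bar\theta)\|y_t\|/\|d_t\|$. Now apply Lemma 3.1 and $\alpha_t\le\zeta$. ∎

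Fix $T$ such that $\varphi_0,\dots,\varphi_{T-1}$ are nonzero. Call $t<T$ *regular* if $r_t\le2K$. A *block* is a maximal set $\{j+1,\dots,j+J\}$ of consecutive indices below $T$ that are not regular. The index $j$ preceding a block exists and is regular, because $r_0=1$. If $l+1$ belongs to a block, then (12) gives $r_{l+1}\le2a_lr_l$. Consequently

$$0<\log\frac{r_{j+h}}{2K}\le\sum_{l=j}^{j+h-1}\log(2a_l),\qquad1\le h\le J. \tag{13}$$

We shall combine this with the elementary inequality $\log X\le2X^2-1$ for $X>0$.

**Lemma 3.4:** $T\le C\sum_{t<T}\nu_t^2$.

*Proof:* At a regular index, $\alpha_tr_t\ge\alpha_*/(2K)$, so $\nu_t\ge1/C$ by (11). For a block, (13) with $h=J$ gives

$$J\le8\sum_{l=j}^{j+J-1}a_l^2\le8(\bar\theta L\tau)^2\sum_{l=j}^{j+J-1}\nu_l^2.$$

The summation ranges of different blocks are disjoint. Adding the two counts proves the lemma. ∎

**Theorem 3.5:** Let Assumptions 1 and 2 hold, and let $0<\varepsilon\le1/2$.

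(a) There is a constant $C_0$, depending only on $\varrho$ and $\tau$, such that

$$T_\varepsilon\le C\varepsilon^{-2},\qquad N_\varepsilon\le C\varepsilon^{-2}+C_0\Big(\frac{\bar\theta^{\,2}LD}{\varepsilon}\Big)^4.$$

(b) If also $\|\varphi(v)\|\ge c_*\operatorname{dist}(v,Sol)$ on $\Omega$ for some $c_*>0$, then $T_\varepsilon=O(\log\frac1\varepsilon)$ and $N_\varepsilon=O(\log^2\frac1\varepsilon)$.

*Proof:* (a) While $\|\varphi_t\|>\varepsilon$ we have $\nu_t\le s_t/\varepsilon$. Lemmas 3.1 and 3.4 therefore bound $T_\varepsilon$. Take $T=T_\varepsilon$.

To obtain the right power of $\bar\theta$, we estimate the terms of (13) in pairs. For $l+1<T$, the inequality $\|y_l\|\le\|\varphi_l\|+\|\varphi_{l+1}\|$ gives

$$a_la_{l+1}\le\bar\theta^{\,2}\|y_{l+1}\|\Big(\frac1{\|\varphi_l\|}+\frac1{\|\varphi_{l+1}\|}\Big)\le\frac{2\bar\theta^{\,2}L\tau s_{l+1}}{\varepsilon}.$$

Thus $\log(4a_la_{l+1})\le W_{l+1}-1$, where $W_l=128(\bar\theta^{\,2}L\tau s_l/\varepsilon)^2$. By Lemma 3.1,

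$$\sum_lW_l\le\frac{128\tau}{2-\tau}\Big(\frac{\bar\theta^{\,2}LD}{\varepsilon}\Big)^2. \tag{14}$$

Fix a block and put $W=\sum_{l=j}^{j+J-1}W_l$. Pair the terms of (13), starting from the last. Only the first term can remain unpaired. Since $j$ is regular, (12) bounds that term by $C_1=\log\max\{1,4K\bar\theta L\tau\zeta\}$. Hence

$$0<\log\frac{r_{j+h}}{2K}\le C_1+W-\lfloor h/2\rfloor,\qquad 1\le h\le J.$$

It follows that $J\le2(C_1+W)+1$, so these logarithms sum to at most $4W^2+4(C_1+1)^2$. There are at most $T$ blocks, and therefore

$$\sum_{t<T}\log r_t\le CT+4\Big(\sum_lW_l\Big)^2.$$

The bound on $N_\varepsilon$ now follows from (7), (11) and (14).

(b) By (10), $c_*^2\tau(2-\tau)\nu_t^2\le1-D_{t+1}^2/D_t^2$. The right side is at most 1, and for $t<T_\varepsilon-1$ it is at most $2\log(D_t/D_{t+1})$. Since $D_t\ge\varepsilon/L$ for $t<T_\varepsilon$, Lemma 3.4 gives $T_\varepsilon=O(\log\frac1\varepsilon)$.

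Moreover $a_t$ is bounded, so $\log r_t=O(t)$ by (12). Hence $N_\varepsilon=O(1+T_\varepsilon^2)$. ∎

Recall that $\varphi$ is *pseudomonotone* if $\varphi(u)^T(w-u)\ge0$ implies $\varphi(w)^T(w-u)\ge0$ for all $u,w\in\mathbb R^n$. Monotone maps are pseudomonotone, and pseudomonotone maps satisfy (2).

**Theorem 3.6:** Let Assumptions 1 and 2 hold. In each of the following cases $r_t\le C$ and $m_t\le C$ for all $t$, so that $N_\varepsilon\le C(1+T_\varepsilon)=O(\varepsilon^{-2})$:

(i) $\varphi$ is pseudomonotone;

(ii) $4K\bar\theta L\tau\zeta\le1$, which includes the case $\lambda_t\equiv1$;

(iii) Step 3 is changed to use the trial steps $\zeta\varrho^m/r_t^2$, $m=0,1,\dots$.

*Proof:* (i) The vector $e=d_t+\varphi_t$ is orthogonal to $\varphi_t$, and $\|e\|\le\|d_t\|$. Let $x'=v_t+\alpha_te$. Pseudomonotonicity gives $\varphi(x')^Te\ge0$, while $\|x'-x_t\|=\alpha_t\|\varphi_t\|$. By (5),

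$$\varsigma\mu_{\min}\alpha_t\|d_t\|^2\le-\varphi(x_t)^Te+\varphi(x_t)^T\varphi_t\le\|\varphi_t\|^2+2L\alpha_t\|\varphi_t\|\|d_t\|.$$

Thus $X=\alpha_tr_t^2$ satisfies $\varsigma\mu_{\min}X\le1+2L\sqrt{\zeta X}$, and so $X\le C$. By (12), $r_{t+1}\le K+\bar\theta L\tau X\le C$.

(ii) By (12), $r_{t+1}\le K+\bar\theta L\tau\zeta r_t^2$. Induction gives $r_t\le2K$.

(iii) The preceding lemmas and Theorem 3.5 hold with the same proofs. Now $\alpha_tr_t^2\le\zeta$, so (12) bounds $r_t$.

In all three cases (11) bounds $m_t$. ∎

The first trial step in (iii) is of the kind that Grippo and Lucidi [15] used for the PRP method in minimization.

## IV. THE LOWER BOUND

Assumption 2 is not needed in this section. Fix $\theta\in(0,1]$ and any sequences satisfying

$$|1-\lambda_t|\ge\theta,\qquad\mu_t\in[0,1]. \tag{15}$$

Define

$$S=\max\Big\{\frac{20}\tau,\frac\varrho{1-\varrho}\Big\},\quad B=\sqrt{\frac{2S}\varrho},\quad A=B^4,\quad q=\sqrt{1-\frac1A},\quad M=\frac{64}{\theta^2},\quad L_0=7\max\Big\{\frac{MS}\zeta,\varsigma B^3\Big\}.$$

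The first four constants depend only on $\varrho$ and $\tau$, and they satisfy $B>4$ and $q>3/4$. Let $L\ge L_0$ and $\gamma=L/7$. Choose positive numbers $\delta_t$ with

$$M\delta_0\le1,\qquad q\le\delta_{t+1}/\delta_t\le1,\qquad\sum_t\delta_t^2<\infty, \tag{16}$$

and put $\ell_t=M\delta_t/\gamma$.

We work in $\mathbb R^4=\mathbb C\times\mathbb C$. The residuals at the iterates lie in the first factor and alternate between small and large, which makes the directions grow. In the second factor the iterates follow a spiral, so that each line search takes place in its own plane.

### A. Residuals and directions

We define unit numbers $P_t\in\mathbb C$ and intended residuals $g_t$ recursively, starting from $P_0=1$. Let $g_t=\delta_tP_t$ for even $t$ and $g_t=M\delta_tP_t$ for odd $t$. Let $d_t=-g_t(1+ik_t)$ be the direction that (4) produces from $g_0,\dots,g_t$. Then set

$$P_{t+1}=P_t\,e^{-i\pi\operatorname{sgn}(k_t)/3},\qquad\text{with }\operatorname{sgn}(0)=1.$$

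**Lemma 4.1:** For all $t$, $r_t\ge2^{t/2}$.

*Proof:* The bracket in (9) equals

$$\operatorname{sgn}(k_t)\Big[|k_t|\Big(\frac{|\omega_t|}2-1\Big)+\frac{\sqrt3}2|\omega_t|\Big].$$

For even $t$ we have $|\omega_t|\ge3M/4$, so its modulus is at least $M|k_t|/4+M/2$. For odd $t$ we have $|\omega_t|\le1/M$, so its modulus is at least $|k_t|/2$ whenever $|k_t|\ge1$.

Lemma 2.2 gives $|k_1|\ge M/2=32/\theta^2$. As long as $|k_t|\ge8/\theta$, it also gives

$$|k_{t+1}|\ge\frac\theta4|k_t|\quad(t\text{ odd}),\qquad|k_{t+1}|\ge\frac8\theta|k_t|\quad(t\text{ even}).$$

By induction, $|k_{2j+1}|\ge32\cdot2^j/\theta^2$ and $|k_{2j+2}|\ge8\cdot2^j/\theta$ for all $j\ge0$. Since $r_0=1$ and $r_t\ge|k_t|$, the lemma follows. ∎

### B. Iterates

Put $p_t=\ell_tP_t$, $u_t=d_t/|d_t|$ and $q_t=\ell_{t+1}/\ell_t\in[3/4,1]$. Then $|p_{t+1}-p_t|^2=(1-q_t+q_t^2)\ell_t^2\le\ell_t^2$, and

$$\kappa_t:=\frac{\langle u_t,p_{t+1}-p_t\rangle}{\ell_t}=\frac{1-q_t/2+\sqrt3\,q_t|k_t|/2}{\sqrt{1+k_t^2}}\in\Big[\frac12,1\Big].$$

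Because $L\ge L_0$, the first trial step has length

$$\zeta|d_t|\ge\zeta\delta_tr_t\ge S\ell_tr_t. \tag{17}$$

Hence there is a unique integer $m_t\ge0$ such that $\zeta\varrho^{m_t}|d_t|=\sigma_t\ell_t$ with $S\le\sigma_t<S/\varrho$. This is the trial step that will be accepted.

For the second factor, define

$$Q_t=\Big(A\sum_{j\ge t}\ell_j^2\Big)^{1/2},\qquad R_t=Q_t+\ell_t,\qquad b_t=\big(\tau\sigma_t\kappa_t\ell_t^2-|p_{t+1}-p_t|^2\big)^{1/2}.$$

Since $10\le\tau\sigma_t\kappa_t\le B^2$, we have $3\ell_t\le b_t\le B\ell_t$. By (16), $Q_t\ge A\ell_t$. Also

$$Q_t-Q_{t+1}=\frac{A\ell_t^2}{Q_t+Q_{t+1}}\le\ell_t. \tag{18}$$

Therefore $0<R_t-R_{t+1}\le2\ell_t<b_t\le R_t$. Starting from $z_0=R_0$, we can thus choose $z_{t+1}\in\mathbb C$ with

$$|z_{t+1}|=R_{t+1},\qquad|z_{t+1}-z_t|=b_t,\qquad\vartheta_t:=\arg(z_{t+1}/z_t)\in(0,\pi).$$

Finally, set

$$v_t=(p_t,z_t),\qquad x_t=(p_t+\sigma_t\ell_tu_t,\ z_t),\qquad\Delta_t=v_{t+1}-v_t.$$

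The choice of $b_t$ ensures that

$$\|\Delta_t\|^2=\tau\sigma_t\kappa_t\ell_t^2=\tau\Delta_t^T(x_t-v_t),\qquad\|\Delta_t\|\le B\ell_t. \tag{19}$$

**Lemma 4.2:** If $s<t$, then $|z_s-z_t|\ge\ell_s$.

*Proof:* We may assume $R_s-R_t<\ell_s$, since otherwise the claim is immediate. Then $Q_s-Q_t<\ell_t$ and $R_t\ge R_s/2$.

For $s\le j<t$, (18) gives $Q_j-Q_{j+1}\ge A\ell_t\ell_j/(2R_s)$. Summing yields $\sum_{j=s}^{t-1}\ell_j<2R_s/A$. For the same $j$,

$$B\ell_j\ge b_j\ge2\sqrt{R_jR_{j+1}}\,\sin(\vartheta_j/2)\ge R_s\vartheta_j/\pi.$$

So the total angle $\vartheta=\sum_{j=s}^{t-1}\vartheta_j$ satisfies $\vartheta_s\le\vartheta\le2\pi B/A<\pi$. Since $R_{s+1}/2\le R_t\le R_{s+1}$, we obtain

$$|z_s-z_t|^2=(R_s-R_t)^2+4R_sR_t\sin^2(\vartheta/2)\ge\tfrac12|z_s-z_{s+1}|^2\ge\ell_s^2.\qquad∎$$

### C. The map

The radii $R_t$ decrease to zero. Let $\psi(0)=0$ and $\psi(R_t)=\ell_t$. Interpolate linearly between consecutive radii, and put $\psi(r)=\ell_0r/R_0$ for $r\ge R_0$. Since $R_t-R_{t+1}\ge\ell_t-\ell_{t+1}\ge0$, the function $\psi$ is nondecreasing and 1-Lipschitz. By the law of cosines, the radial map

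$$F(v)=\gamma\,\psi(\|v\|)\frac{v}{\|v\|},\qquad F(0)=0,$$

is $\gamma$-Lipschitz.

Around each center $c\in\{v_t,x_t\}$ take the open ball of radius $\ell_t/2$. None of these balls contains the origin. They are pairwise disjoint, by Lemma 4.2 and $\|x_t-v_t\|\ge S\ell_t$. Assign to the centers the values

$$f_{v_t}=(g_t,0),\qquad f_{x_t}=-\gamma\ell_t\frac{\Delta_t}{\|\Delta_t\|}.$$

Let $\varphi=F$ outside the balls. On the ball with center $c\in\{v_t,x_t\}$, let

$$\varphi(v)=\chi(v)f_c+(1-\chi(v))F(v),\qquad\chi(v)=1-\frac{2\|v-c\|}{\ell_t}.$$

**Lemma 4.3:** The map $\varphi$ is $L$-Lipschitz, $\varphi(0)=0$, and $\varphi(v)^Tv>0$ for $v\ne0$. If $\delta_t=\delta_0q^t$, then $\varphi(v)^Tv\ge c_*\|v\|^2$ for all $v$ and some $c_*>0$.

*Proof:* The first component of a center of index $t$ has modulus at most $B^2\ell_t$. Since $R_t\ge B^4\ell_t$, the center has norm at most $R_t+\ell_t/2$. On its ball we therefore have $\|v\|\le R_t+\ell_t$ and $\|F(v)\|\le2\gamma\ell_t$. Also $\|f_c\|\le\gamma\ell_t$. The identity

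$$\varphi(v)-\varphi(w)=(1-\chi(v))(F(v)-F(w))+(\chi(v)-\chi(w))(f_c-F(w))$$

shows that $\varphi$ is $7\gamma$-Lipschitz on the closed ball.

For two points not in a common ball, cut the segment between them where it leaves the ball containing the first and where it enters the ball containing the second, if there are such balls. At the cut points $\varphi=F$. Hence $\varphi$ is $7\gamma$-Lipschitz on $\mathbb R^4$.

On the ball around $v_t$, we have $f_{v_t}^Tv\ge|g_t|\ell_t/2\ge\delta_t\ell_t/2$. For the ball around $x_t$, note that

$$\|v_t\|^2-\|v_{t+1}\|^2\ge R_t^2-R_{t+1}^2\ge Q_t^2-Q_{t+1}^2=A\ell_t^2.$$

Together with (19), this gives

$$-\frac{\Delta_t^Tv_t}{\|\Delta_t\|}=\frac{\|v_t\|^2-\|v_{t+1}\|^2+\|\Delta_t\|^2}{2\|\Delta_t\|}\ge\frac{B^3\ell_t}2.$$

Every point $v$ of this ball is within $B^2\ell_t$ of $v_t$, so $f_{x_t}^Tv\ge\gamma\ell_t^2\ge\delta_t\ell_t/2$. Since also $F(v)^Tv>0$ for $v\ne0$, the convex combination $\varphi$ satisfies $\varphi(v)^Tv>0$.

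If $\delta_t=\delta_0q^t$, then $R_t=(A+1)\ell_t$ and $F(v)=\gamma v/(A+1)$. On a ball of index $t$ we have $\|v\|\le(A+2)\ell_t$ and $f_c^Tv\ge\gamma\ell_t^2/(2M)$. So $c_*=\gamma/(2M(A+2)^2)$ works. ∎

**Theorem 4.4:** Assume (15), (16) and $L\ge L_0$, and let $\Omega=\mathbb R^4$. The map $\varphi$ satisfies A2 and A3, its only zero is the origin, and

$$\|v_0\|\le\frac{14\sqrt A\,M}{L}\Big(\sum_t\delta_t^2\Big)^{1/2}. \tag{20}$$

When Algorithm 1 starts at $v_0$, every value of $\varphi$ computed in iteration $t$ has norm at least $\delta_t$. Moreover,

$$\|d_t\|\ge2^{t/2}\|\varphi_t\|,\qquad m_t+1>\frac{t\log2}{2\log(1/\varrho)}. \tag{21}$$

*Proof:* The properties of $\varphi$ follow from Lemma 4.3, and (20) follows from $\|v_0\|\le Q_0+2\ell_0\le2Q_0$.

We show by induction that the algorithm generates the constructed points. Suppose that it has generated $v_0,\dots,v_t$. The residuals there are $(g_0,0),\dots,(g_t,0)$, so its direction is $(d_t,0)$.

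*The trial steps with $m<m_t$ are rejected.* Such a trial point has the form $w=(p_t+\sigma\ell_tu_t,z_t)$ with $\sigma\ge\sigma_t/\varrho$. Its distances from $v_t$ and $x_t$ are at least $S(1/\varrho-1)\ell_t\ge\ell_t$. By Lemma 4.2 it also avoids all balls of other indices. Hence $\varphi(w)=F(w)$, a positive multiple of $w$ with norm at least $\gamma\psi(R_t)=M\delta_t$. Since $\langle p_t+\sigma\ell_tu_t,u_t\rangle>0$, the left side of (5) is negative.

*The trial step with $m=m_t$ is accepted.* Its trial point is $x_t$, and $\|\varphi(x_t)\|=M\delta_t\le1$. The right side of (5) is therefore at most $\varsigma\sigma_t\ell_t|d_t|\le\varsigma B^2\ell_t|d_t|/2$. The left side is

$$\gamma\ell_t|d_t|\,\frac{\kappa_t\ell_t}{\|\Delta_t\|}\ge\frac{\gamma\ell_t|d_t|}{2B}.$$

Since $\gamma\ge\varsigma B^3$, inequality (5) holds.

By (6) and (19), the next iterate is

$$v_t+\tau\frac{\Delta_t^T(x_t-v_t)}{\|\Delta_t\|^2}\Delta_t=v_{t+1}.$$

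This completes the induction and proves the claim about the computed values.

Finally, (17) and $\sigma_t<S/\varrho$ give $\varrho^{m_t+1}<1/r_t$. Lemma 4.1 now yields (21). ∎

**Corollary 4.5:** Assume (15) and $L\ge L_0$. Each statement below concerns $L$-Lipschitz problems on $\Omega=\mathbb R^4$ that have a unique solution and satisfy (2).

(a) There is $c>0$, depending only on $\varrho$ and $\tau$, with the following property. For every $D>0$ and all sufficiently small $\varepsilon$, some problem with $\operatorname{dist}(v_0,Sol)\le D$ has

$$T_\varepsilon\ge c\Big(\frac{\theta^2LD}\varepsilon\Big)^2,\qquad N_\varepsilon\ge c\Big(\frac{\theta^2LD}\varepsilon\Big)^4.$$

(b) There are one problem and a constant $c'>0$ such that $N_\varepsilon\ge c'\varepsilon^{-4}/\log^4\frac1\varepsilon$ for all small $\varepsilon$.

(c) There are one problem with a global error bound and a constant $c'>0$ such that $\|d_t\|\to\infty$, and $T_\varepsilon\ge c'\log\frac1\varepsilon$ and $N_\varepsilon\ge c'\log^2\frac1\varepsilon$ for all small $\varepsilon$.

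*Proof:* If $\delta_T>\varepsilon$, Theorem 4.4 gives

$$T_\varepsilon>T,\qquad N_\varepsilon\ge\frac{T^2\log2}{4\log(1/\varrho)}.$$

For (a), let $T=\lfloor(LD)^2/(28\sqrt A\,M\varepsilon)^2-A\rfloor$. Take $\delta_t=2\varepsilon$ for $t\le T$ and $\delta_t=2\varepsilon q^{t-T}$ afterwards. For small $\varepsilon$, condition (16) holds and $\sum_t\delta_t^2=4\varepsilon^2(T+A)$. Hence $\|v_0\|\le D$ by (20), and the bounds follow from $M=64/\theta^2$.

For (b), take $\delta_t=(t+t_0)^{-1/2}/\log(t+t_0)$, with $t_0$ large enough for (16). Then $\delta_T>\varepsilon$ for some $T$ of order $\varepsilon^{-2}/\log^2\frac1\varepsilon$.

For (c), take $\delta_t=q^t/M$. Lemma 4.3 gives $\|\varphi(v)\|\ge c_*\|v\|$, and (21) gives $\|d_t\|\ge(\sqrt2\,q)^t/M\to\infty$. Here $\delta_T>\varepsilon$ for some $T$ of order $\log\frac1\varepsilon$. ∎

Theorem 3.5(a) and Corollary 4.5(a), with $\theta=\bar\theta=|1-\lambda|$, combine to give the exact order.

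**Corollary 4.6:** Let $\lambda_t\equiv\lambda$ with $0<|1-\lambda|\le1$, let $\mu_t\ge\mu_{\min}>0$, and let $L\ge L_0$ and $D>0$. For all sufficiently small $\varepsilon$, the supremum of $N_\varepsilon$ over the problems satisfying Assumption 1 lies between two positive multiples of

$$|1-\lambda|^8\,(LD/\varepsilon)^4.$$

The two multipliers depend only on $\varrho$ and $\tau$.

**Remark 4.7:** The experiments in [1, Sec. IV] use $\zeta=1$, $\varrho=0.8$, $\varsigma=10^{-4}$, $\tau=1.2$ and $\lambda_t=(2t+5)^{-2}$. For these values one may take $\theta=24/25$, and then $L_0<10^4$. By Theorem 3.6(ii), some lower threshold on $L$ is necessary.

Corollary 4.5(c) is consistent with the convergence theorem of [1]. That proof bounds $d_t$ only under the hypothesis, made for contradiction, that the residuals stay away from zero.

**Remark 4.8:** The construction also applies to the two-term direction of [5], [6],

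$$d_{t+1}=-\varphi_{t+1}+\frac{\varphi_{t+1}^Ty_t}{\|\varphi_t\|^2}\Big(d_t-\frac{\varphi_{t+1}^Td_t}{\|\varphi_{t+1}\|^2}\varphi_{t+1}\Big).$$

Take $\theta=1$ and $M=64$. For the residuals of Section IV-A, recursion (9) is replaced by

$$k_{t+1}=\tfrac12\big(|\omega_t|-\tfrac12\big)\big(k_t+\sqrt3\operatorname{sgn}(k_t)\big).$$

Thus $|k_{t+1}|\ge23(|k_t|+1)$ for even $t$, and $|k_{t+1}|\ge|k_t|/5$ for odd $t$. Lemma 4.1 follows, and the rest of the construction uses only $d_t=-g_t(1+ik_t)$. Theorem 4.4 and Corollary 4.5 therefore hold when this direction replaces (4).

## V. A CONSTRAINED EXAMPLE IN THE PLANE

When $n=1$ the bracket in (4) vanishes, so $r_t=1$ and $N_\varepsilon=O(\varepsilon^{-2})$ under Assumptions 1 and 2. The next example therefore has the least possible dimension. Its map does not depend on the individual values $\lambda_t$ and $\mu_t$, so the bound survives even if they are chosen with full knowledge of $\varphi$.

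**Theorem 5.1:** Let $0<\theta\le1$, $M=64/\theta^2$, $H=16/(\tau\varrho)$, $D>0$, and

$$L\ge7(H+2)\max\{3M/\zeta,\,12\varsigma\}.$$

For all sufficiently small $\varepsilon$ there is a problem in $\mathbb R^2$, satisfying Assumption 1 with $\Omega$ a strip, on which

$$N_\varepsilon\ge c\,(\theta^2LD/\varepsilon)^4$$

for all sequences $\lambda_t\le1-\theta$ and $\mu_t\in(0,1]$. The constant $c>0$ depends only on $\varrho$ and $\tau$.

*Proof:* Put $\gamma=L/7$, $\ell=2M\varepsilon/\gamma$, $R=D/\ell$ and $\beta=8(H+1)/R$. Take $\varepsilon$ so small that $\beta\le1/(2M)$ and $4M\varepsilon\le1$.

*The map.* Let $f:\mathbb R\to\mathbb C$ be affine between consecutive integers, with

$$f(-1)=e^{i\pi/6},\quad f(0)=\frac{e^{i\pi/3}}M,\quad f(1)=\frac{e^{5i\pi/6}}M,\quad f(w)=-\operatorname{sgn}(w)+i\beta\ \text{ for }|w|\ge2.$$

Let $\chi_1(w)$ equal 1 for $|w|\le H$ and 0 for $|w|\ge H+1$. Let $\chi_2(z)$ equal 0 for $z\le R/4$ and 1 for $z\ge R/2$. Extend both by linear interpolation. For $V=w+iz$ define

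$$\Phi(V)=\chi_1(w)\Big[\chi_2(z)f(w)+(1-\chi_2(z))\frac V{\max\{R,|V|\}}\Big].$$

The bracket has modulus at most 2 and is 4-Lipschitz, so $\Phi$ is 6-Lipschitz. Since $|\operatorname{Re}f|\le1$ and $\operatorname{Im}f\ge\beta$, we have $\langle f(w),V\rangle>0$ whenever $|w|\le H+1$ and $z\ge R/4$. Hence $\langle\Phi(V),V\rangle\ge0$ everywhere, with strict inequality if $|w|\le1$ and $V\ne0$. Therefore

$$\varphi(v)=\gamma\ell\,\Phi(v/\ell),\qquad\Omega=\{v:|\operatorname{Re}v|\le\ell\},\qquad v_0=iD$$

satisfy Assumption 1 with $Sol=\{0\}$. Also $|\varphi|\le1$.

*The iterates.* From now on lengths are measured in units of $\ell$. We claim that, while the height $z$ is at least $3R/4$, the horizontal coordinates of the iterates are $0,-1,1,-1,1,\dots$. We prove this by induction.

Along this pattern $\omega_0=Me^{-i\pi/6}$, $\omega_t=e^{2i\pi/3}/M$ for odd $t$, and $\omega_t=Me^{-2i\pi/3}$ for even $t\ge2$. Lemma 2.2 gives

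$$k_1=\frac M2,\qquad k_{t+1}\le-\frac\theta2k_t\quad(t\text{ odd}),\qquad k_{t+1}\ge\frac{16}\theta|k_t|\quad(t\ge2\text{ even}).$$

Thus $|k_t|\ge16/\theta$ for $t\ge1$, and $r_t\ge2^{t/2}$. The unit direction $u_t=d_t/|d_t|$ points towards the next edge in the pattern. Its horizontal component has modulus $1/2$ for $t=0$, and $(|k_t|-\sqrt3)/(2r_t)\ge1/3$ for $t\ge1$.

The first trial step has length at least $\zeta\gamma r_t/M\ge3(H+2)r_t$, so it reaches $|w|\ge H+1$. All trial points there are rejected, because $\varphi=0$ and $\mu_t>0$.

A trial point with $|w|<H+1$ is at distance less than $3(H+2)$ from the iterate, so it has $z\ge R/2$. The first trial point with $|w|\le H$ has horizontal displacement greater than $\varrho H\ge8$. It therefore lies beyond the next edge, in the region $|w|\ge2$, where

$$-\langle f,u_t\rangle\ge\tfrac13-\beta\ge\tfrac14.$$

This point satisfies (5), since $\gamma/4\ge3\varsigma(H+2)$.

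It follows that the accepted step has length between $\varrho H$ and $3(H+2)$, and that $\varphi(x_t)$ is a positive multiple of $-\operatorname{sgn}(w)+i\beta$. Before projection, update (6) moves the iterate horizontally by at least $\tau\varrho H/8=2$ and downwards by at most $6(H+2)\beta$. The projection places it on the next edge, which proves the claim.

*The count.* The pattern persists for all

$$t\le\frac{R}{24(H+2)\beta}=\frac{R^2}{192(H+1)(H+2)}.$$

For these $t$ we have $|\varphi_t|\ge\gamma\ell/M=2\varepsilon$. Comparing the first trial length with the accepted one gives $\varrho^{m_t}<1/r_t\le2^{-t/2}$. Summing the resulting bounds on $m_t$ shows that $N_\varepsilon$ is at least a constant multiple of $R^4$. Since $R=\theta^2LD/(896\varepsilon)$, the theorem follows. ∎

## CONCLUSION

Under the hypotheses of [1], its convergence theorem can be strengthened to $O(\varepsilon^{-2})$ iterations and $O(\varepsilon^{-4})$ evaluations. Neither exponent can be lowered when $\lambda_t$ stays away from 1 and $L\ge L_0$. The extra cost comes from exponential growth of the PRP part of the direction relative to the residual. It disappears for pseudomonotone maps, for the member $\lambda_t\equiv1$, and when the first trial step is divided by $r_t^2$.

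We have not determined the smallest Lipschitz constant at which the loss appears. For constant $\lambda$ near 1, Theorem 3.6(ii) and Corollary 4.5 place it between the orders $|1-\lambda|^{-1/2}$ and $|1-\lambda|^{-2}$.
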